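# Integer single node flow sets with a common fleet: complexity for almost all capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study any number of integer single node flow sets that draw their vehicles from one fleet. The number $k$ of vehicle capacities is fixed, the nodes are listed one by one, each node has one arc per capacity, and all numbers are written in binary. Maximizing the total flow is NP-hard for six capacities.

We show that hard capacities are rare. For every fixed $k$ and all but a fraction $\varepsilon$ of the capacity vectors in $\{1,\dots,H\}^k$, a deterministic algorithm maximizes the flow, for all demands and all fleets, in time polynomial in the input length, $\log H$ and $1/\varepsilon$. The same follows for high-multiplicity makespan minimization on uniform machines with $k$ job lengths.

For arbitrary linear costs and two capacities, we give an algorithm that is polynomial in the input length and in the largest quotient of the Euclidean algorithm, and hence polynomial for almost all pairs. For arbitrary linear costs and three or more capacities, no algorithm is polynomial for almost all capacities unless NP = RP.

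*Keywords:* Mixed integer programming; Single node flow set; High-multiplicity scheduling; Euclidean algorithm

## 1. Introduction

Elementary mixed integer sets are studied because larger models contain many copies of them, tied together by a few constraints. A basic model of this kind consists of nodes $N=\{1,\dots,n\}$ with demands $D_j$, served by a fleet with $b_l$ vehicles of capacity $a_l$, $l=1,\dots,k$:

$$\mathcal F=\Big\{(y,x)\in\mathbb Z_+^{n\times k}\times\mathbb R_+^{n\times k}:\ \sum_l x_{jl}\le D_j,\quad x_{jl}\le a_ly_{jl},\quad \sum_j y_{jl}\le b_l\ \ \text{for all } j,l\Big\}.$$

The $a_l$ are positive integers, the $D_j$ and $b_l$ are nonnegative integers, and $k\ge2$ is fixed. Without the fleet constraints, $\mathcal F$ is a product of integer Single Node Flow (SNF) sets. The *flow problem* is to maximize $\sum_{j,l}x_{jl}$ over $\mathcal F$. The *cost problem* is to minimize an arbitrary rational linear function over $\mathcal F$.

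A single node is well understood. Padberg, Van Roy, and Wolsey (1985) described the convex hull for binary variables and one capacity. Agra and Constantino (2006, 2016) described it for integer variables and two capacities, with coefficients obtained from the Euclidean procedure of Hirschberg and Wong (1976). They used these inequalities in distribution, location and production models with many nodes. This raises the question of how much of the tractability of one node survives when nodes are linked.

What is known about $\mathcal F$ comes mainly from packing and scheduling. The maximum flow equals $\sum_l a_lb_l$ exactly when items with sizes $a_l$ and multiplicities $b_l$ fit into bins of sizes $D_j$. McCormick, Smallwood, and Spieksma (2001) gave a polynomial algorithm for two item sizes and identical bins. Goemans and Rothvoss (2020) gave one for any fixed number of item sizes and of distinct bin sizes. Koana and Kumabe (2026) proved fixed-parameter tractability for identical bins.

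With arbitrary bin sizes, packing is NP-hard for $k=6$ (Koutecký & Zink, 2020), and the known algorithms are pseudo-polynomial. Jansen, Ohnesorge, and Schumacher (2026) obtain $(\max_l a_l)^{O(k)}$ times a polynomial. Algorithms for $n$-fold integer programs also need small coefficients inside the blocks, even when large ones are allowed in the linking rows (Cslovjecsek, Koutecký, Lassota, Pilipczuk, & Polak, 2024).

In this paper we determine the complexity of both problems for almost all capacities. An algorithm is *polynomial for almost all capacities* if, for every $H$ and $\varepsilon>0$, all but a fraction $\varepsilon$ of the vectors $a\in\{1,\dots,H\}^k$ have this property: every instance with capacities $a$ is solved in time bounded by a fixed polynomial in its encoding length, $\log H$ and $1/\varepsilon$. We prove the following.

1. For every fixed $k$, the flow problem has an algorithm that is polynomial for almost all capacities (Theorem 3.4).
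2. For $k=2$, so does the cost problem. The running time is polynomial in the encoding length and in the largest quotient $Q$ of the Euclidean algorithm on $a_1,a_2$ (Theorem 4.5). Conversely, for every pair of capacities the cost problem contains subset sum with a prescribed cardinality and numbers up to $Q$ (Proposition 5.1).
3. For $k\ge3$, the cost problem has no such algorithm unless NP = RP (Theorem 5.3).

Both algorithms are deterministic and exact on every input. The degree of the polynomial depends on $k$.

Guarantees of this form are familiar from smoothed analysis (Beier & Vöcking, 2006). There, each binary variable has its own random coefficient, and the other data are fixed beforehand. Here only $k$ numbers are random, and the rest of the instance may be chosen by an adversary who knows them.

In Section 2 we introduce a condition number for the capacities and show that it is usually small. In Section 3 we solve the flow problem, and in Section 4 the cost problem with two capacities. Section 5 contains the hardness results.

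## 2. A condition number for the capacities

We use two classical results. Mixed integer linear programs with a fixed number of integer variables can be solved in polynomial time (Lenstra, 1983). By bisection, the integer points of a polytope of fixed dimension can therefore be listed in time polynomial in its encoding length and in their number. The second result is Minkowski's inequality $\lambda_1\cdots\lambda_s\operatorname{vol}(B)\le 2^s\det\Lambda$ for the successive minima of a symmetric convex body $B\subset\mathbb R^s$ with respect to a lattice $\Lambda$ (Cassels, 1959).

Write $A=\max_l a_l$, $az=\sum_l a_lz_l$ and $\langle u\rangle=\max\{1,|u|\}$. Let $\kappa(a)$ be the least $\kappa$ such that

$$\langle az\rangle\prod_{l\ne p}\langle z_l\rangle\ \ge\ A/\kappa\qquad\text{for all } z\in\mathbb Z^k\setminus\{0\},\ p\in\{1,\dots,k\}. \tag{2.1}$$

Then $1\le\kappa(a)\le A$, and the unit vector $z=e_p$ gives $a_p\ge A/\kappa(a)$. This number is a variant of the Zaremba index from numerical integration. The next proof adapts the averaging argument used in that setting (Niederreiter, 1992).

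**Proposition 2.1.** *For $\tau>0$, the fraction of vectors $a\in\{1,\dots,H\}^k$ with $\kappa(a)>\tau$ is at most $2(6+4\ln H)^k/\tau$.*

**Proof.** The vectors with some $a_l<kH/\tau$ form a fraction at most $k^2/\tau$. Take any other $a$ with $\kappa(a)>\tau$. There are $z\neq0$ and $p$ with $\langle az\rangle P<H/\tau$, where $P=\prod_{l\ne p}\langle z_l\rangle$. We may assume that $\gcd(z)=1$ and that $p$ is the first index maximizing $|z_p|$. Put $Z=|z_p|$. Then
$$a_pZ\le|az|+H\sum_{l\ne p}|z_l|<kH^2/\tau,$$
so $Z<H$.

Now fix such a $z$ and count the vectors $a$ that it can serve. At most $3H/(\tau P)$ integers $u$ satisfy $\langle u\rangle P<H/\tau$. If $az=u$, then $a_p$ is determined by the other entries, and these satisfy $\sum_{l\ne p}a_lz_l\equiv u \pmod Z$. As $\gcd(z)=1$, this congruence has $Z^{k-2}$ solutions modulo $Z$. So it has at most $\lceil H/Z\rceil^{k-1}Z^{k-2}\le(2H)^{k-1}/Z$ solutions in the given range.

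Thus $z$ accounts for a fraction at most $3\cdot2^{k-1}/(\tau\prod_l\langle z_l\rangle)$. Summing over $|z_l|\le H$ gives at most $\frac32(6+4\ln H)^k/\tau$. Finally, $k^2\le 6^k/2$. □

We can estimate $\kappa(a)$ in polynomial time. For each $p$ and all powers of two $w_0$, $w_l$ ($l\ne p$) in $[1,2A]$, test whether some nonzero integer $z$ has $|az|\le w_0$ and $|z_l|\le w_l$ for $l\neq p$. The least product $w_0\prod w_l$ that passes lies between $A/\kappa(a)$ and $2^kA/\kappa(a)$. From now on, $\kappa$ is a known integer with $\kappa(a)\le\kappa\le2^k\kappa(a)+1$.

Next we show that small boxes contain few integer points, and that large boxes allow rounding.

**Proposition 2.2.** *Fix $p$ and weights $w_0\ge1$, $w_l\ge1$ ($l\ne p$) with product $W$. At most $(2+\kappa W/A)^k$ points $y\in\mathbb Z^k$ have $ay$ and all $y_l$, $l\neq p$, in given intervals of lengths $w_0$ and $w_l$, respectively.*

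**Proof.** We claim that every nonzero integer $z$ satisfies

$$\max\Big\{\frac{|az|}{w_0},\ \max_{l\ne p}\frac{|z_l|}{w_l}\Big\}\ \ge\ \min\Big\{1,\frac{A}{\kappa W}\Big\}. \tag{2.2}$$

Suppose the left side is $\lambda<1$. One of the integers $az$, $z_l$ ($l\ne p$) is nonzero, and its factor in (2.1) is at most $\lambda$ times its weight. Every other factor is at most its weight. So $A/\kappa\le\lambda W$, as claimed.

Now cut each interval into $\lfloor\kappa W/A\rfloor+2$ equal parts. By (2.2), each resulting cell contains at most one integer point. □

**Proposition 2.3.** *Let $p\in I\subseteq\{1,\dots,k\}$ with $|I|\ge2$. Let $w_0\ge1$ and $w_l\ge1$ ($l\in I\setminus\{p\}$) have product at least $A$, and put $L=k\kappa^{k-1}$. For every real vector $\bar y$ supported on $I$, there is an integer vector $y$ supported on $I$ with*
$$|a(y-\bar y)|\le Lw_0,\qquad |y_l-\bar y_l|\le Lw_l\quad(l\in I\setminus\{p\}).$$
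*If $w_0=1$ and $a\bar y$ is an integer multiple of $g_I=\gcd(a_l:l\in I)$, we may also require $ay=a\bar y$.*

**Proof.** Decrease the weights, keeping them at least 1, until their product is $A$. Let $s=|I|$. The map $z\mapsto(az,(z_l)_{l\in I\setminus\{p\}})$ sends $\mathbb Z^I$ to a lattice in $\mathbb R^s$ of determinant $a_p\le A$. The box whose half-widths are the weights has volume $2^sA$.

By (2.2), with weight 1 outside $I$, we have $\lambda_1\ge1/\kappa$. Minkowski's inequality then gives $\lambda_s\le\kappa^{s-1}$. Express the image of $\bar y$ in terms of $s$ independent lattice vectors in $\lambda_s$ times the box, and round the coefficients. The error lies in $L$ times the box.

For the last statement, subtract an integer vector supported on $I$ to reduce to $a\bar y=0$. Deleting coordinate $p$ sends $\{z\in\mathbb Z^I:az=0\}$ to a lattice in $\mathbb R^{s-1}$ of determinant $a_p/g_I\le A$. The box with half-widths $w_l$ has volume $2^{s-1}A$, and the same argument applies. □

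## 3. The flow problem with a fixed number of capacities

We may assume that all vehicles are assigned, since an extra vehicle never reduces the flow. Write $y_j\in\mathbb Z^k_+$ for the vehicles at node $j$. If $\sum_jy_j=b$, the largest flow is
$$\sum_j\min\{D_j,ay_j\}=\tfrac12\Big(ab+\sum_jD_j-\sum_j|ay_j-D_j|\Big).$$
So we have to minimize the *deviation* $\sum_j|ay_j-D_j|$. First we bound its range.

**Proposition 3.1.** *Let $\Delta=ab-\sum_jD_j$. If $|\Delta|\ge nA$, an optimal assignment can be found in polynomial time. Otherwise the minimum deviation is at most $3nA$.*

**Proof.** The deviation is always at least $|\Delta|$. If $\Delta\ge nA$, cover the nodes one at a time, each with an excess smaller than $A$. The vehicles do not run out, and we give the remaining ones to node $n$. The deviation is $\Delta$.

Otherwise fill the nodes one at a time, taking as many vehicles of each type as fit. If no vehicle remains, the deviation is $|\Delta|$. If some remain, each node is short by less than $A$, so $\Delta>-nA$. Give them to node $n$. The deviation is $\Delta$ plus twice the total shortage, hence at most $3nA$. □

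By binary search, it suffices to decide whether the deviation can be at most a given integer $\rho_1$, with $|\Delta|\le\rho_1\le3nA$, and to find an assignment if it can. Sort the nodes so that $D_1\le\dots\le D_n$.

A *state* is a triple $(i,c,\rho)$, with $i\in N$, $c\in\mathbb Z_+^k$ and $\rho$ an integer, such that
$$\Big|ac-\sum_{j\ge i}D_j\Big|\le\rho\le3nA.$$
It is *completable* if $c$ can be divided among nodes $i,\dots,n$ with deviation at most $\rho$. Every state with $i=n$ is completable.

Put $X_i=D_i/A+3n$. Since $a_l\ge A/\kappa$,

$$y\ge0,\quad j\le i,\quad |ay-D_j|\le3nA\quad\Longrightarrow\quad y_l\le\kappa X_i\ \text{ for all } l. \tag{3.1}$$

Given a state, let $p$ be the first index maximizing $c_p$, and define
$$u_l=\min\{c_l,X_i\},\qquad V=\langle\rho\rangle\prod_{l\ne p}\langle u_l\rangle,\qquad M=2k^3n^2\kappa^k.$$
The state is *wide* if $V>M^{2k}A$, and *narrow* otherwise. We show that wide states can be settled directly and that few narrow states occur.

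**Proposition 3.2.** *For a wide state we can decide completability, and find a completion if one exists, in time polynomial in the encoding length and $\kappa$.*

**Proof.** We have $X_i>M^2$, since otherwise $V\le3nA\,M^{2k-2}\le M^{2k}A$. Let $I=\{l:c_l\ge M\}$. Take the weights $w_0=\max\{1,\rho/M\}$ and $w_l=u_l/M\geq1$ for $l\in I\setminus\{p\}$. Their product is at least $V/M^k>A$. As $w_0\le A$, the set $I\setminus\{p\}$ is nonempty, and so $p\in I$. Thus Proposition 2.3 applies.

In the rest of the proof $j$ ranges over $i,\dots,n$. Let $n'=n-i+1$ and $\Delta'=ac-\sum_{j}D_j$.

*Step 1: the types outside $I$.* We choose vectors $y'_j\in\mathbb Z^k_+$ that divide the vehicles of the types outside $I$ among the nodes. We also choose numbers $\delta_j$ with $\sum\delta_j=\Delta'$ and $\sum|\delta_j|\le\rho$. Put $D'_j=D_j+\delta_j-ay'_j$.

- If $\rho\ge M$, give all these vehicles to node $n$ and take $\delta_j=\Delta'/n'$.
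- If $\rho<M$, require each $\delta_j$ to be an integer and each $D'_j$ to be divisible by $g_I$.

In the second case a choice is found, if one exists, by dynamic programming on the partial sums of $y_j'$, $\delta_j$ and $|\delta_j|$. Their entries are smaller than $M$ in absolute value. Any completion yields such a choice, so if there is none the state is not completable. We now show that any choice made in Step 1 extends to a completion.

*Step 2: a fractional assignment with margins.* We have
$$D'_j\ge A(X_i-6n-kM)\ge AX_i/2.$$
Let $c^I$ and $u^I$ be $c$ and $u$ with the entries outside $I$ set to zero, so that $\sum_jD'_j=ac^I$. Put $\eta=1/(2kn)$. Then $\eta\,au^I\le D'_j$, and $c^I-n'\eta u^I$ is nonnegative and nonzero. Give $\eta u^I$ to every node, and divide the remaining vector in proportion to the numbers $D'_j-\eta\,au^I$. This produces real vectors $\bar y_j$, supported on $I$, with
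$$\bar y_j\ge\eta u^I,\qquad a\bar y_j=D'_j,\qquad\sum_j\bar y_j=c^I.$$

*Step 3: rounding.* For $j<n$, round $\bar y_j$ to an integer vector by Proposition 2.3, using its last statement if $\rho<M$. Lenstra's algorithm finds this vector. In both cases the error $\xi$ satisfies
$$|a\xi|\le L\rho/M,\qquad|\xi_l|\le Lu_l/M\quad(l\in I\setminus\{p\}).$$
Since $\rho\le3nA\le Au_p$ and $u_l\le u_p$, we get $a_p|\xi_p|\le kALu_p/M$. Hence $|\xi_p|\le k\kappa Lu_p/M$. By the choice of $M$,
$$|\xi_l|\le\eta u_l/n\quad(l\in I),\qquad|a\xi|\le\rho/(2n^2).$$
Node $n$ receives the rest of $c^I$, so its errors are at most $n$ times these bounds. By the margins of Step 2, all the rounded vectors are nonnegative. Adding the $y'_j$ gives a division of $c$.

If $\rho<M$, the load of node $j$ is exactly $D_j+\delta_j$, and we are done. If $\rho\ge M$, it differs from $D_j+\Delta'/n'$ by at most $\rho/(2n)$. When $|\Delta'|\ge\rho/2$, no two nodes deviate from their demands in opposite directions, so the deviation is $|\Delta'|\le\rho$. When $|\Delta'|<\rho/2$, it is at most $\rho/2+\rho/2$. □

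Call a state $(i,c,\rho)$ *reachable* if $b-c$ can be divided among nodes $1,\dots,i-1$ with deviation at most $3nA$.

**Proposition 3.3.** *The following two numbers are bounded by a polynomial in the encoding length and $\kappa$:*

(i) *for a narrow state $(i,c,\rho)$, the number of integer $y$ with $0\le y\le c$ and $|ay-D_i|\le\rho$;*

(ii) *for each $i$, the number of vectors $c$ that occur in reachable narrow states $(i,c,\rho)$.*

**Proof.** (i) By (3.1), $0\le y_l\le\kappa\langle u_l\rangle$. Also, $ay$ lies in an interval of length $2\langle\rho\rangle$. Apply Proposition 2.2 with $W\le2\kappa^{k-1}M^{2k}A$.

(ii) Let $\omega_0$ and $\omega_l$ be the least powers of two that are at least $\langle\rho\rangle$ and $\langle u_l\rangle$. Group the states by $p$, $\omega_0$ and $(\omega_l)_{l\ne p}$. There are polynomially many groups.

Within a group, $ac$ lies within $\omega_0$ of $\sum_{j\ge i}D_j$. If $\omega_l<X_i$, then $0\le c_l\le\omega_l$. If $\omega_l\ge X_i$, then reachability and (3.1) give $b_l-n\kappa\omega_l\le c_l\le b_l$. Apply Proposition 2.2 with $W\le2^{k+1}(n\kappa)^{k-1}M^{2k}A$. □

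**Theorem 3.4.** *For fixed $k$, the flow problem can be solved in time polynomial in the encoding length and $\kappa(a)$. The algorithm is polynomial for almost all capacities.*

**Proof.** Start with the state $(1,b,\rho_1)$. For $i=1,\dots,n-1$, treat the current states as follows.

1. Among states with the same $c$, keep one with the largest $\rho$.
2. Test each wide state by Proposition 3.2. Accept if it is completable, and discard it otherwise.
3. For each narrow state, list the vectors $y$ of Proposition 3.3(i). Pass on those triples $(i+1,\,c-y,\,\rho-|ay-D_i|)$ that are states.

If a state with $i=n$ is produced, accept. Otherwise reject.

A narrow state is completable exactly when one of its successors is, and increasing $\rho$ preserves completability. So the answer is correct, and an assignment is recovered by tracing back. All generated states are reachable, so Propositions 3.2 and 3.3 bound the running time.

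By Proposition 2.1, $\kappa(a)\le2(6+4\ln H)^k/\varepsilon$ outside a fraction $\varepsilon$ of the vectors. This proves the second statement. □

**Corollary 3.5.** *Fix $k$. Consider jobs of lengths $a_1,\dots,a_k$ with multiplicities $b_l$ given in binary, and a list of machines with arbitrary rational speeds $s_j>0$. The makespan can be minimized, and the earliest machine finishing time can be maximized, in time polynomial in the encoding length and $\kappa(a)$.*

**Proof.** Makespan at most $C$ is attainable exactly when the maximum flow for $D_j=\lfloor s_jC\rfloor$ is $ab$. All machines can be kept busy until time $C$ exactly when the maximum flow for $D_j=\lceil s_jC\rceil$ is $\sum_jD_j$. Both optimal values have the form $m/s_j$ with $m\in\{0,\dots,ab\}$, so one binary search for each $j$ suffices. □

## 4. The cost problem with two capacities

With arbitrary costs, sorting by demand no longer gives a useful order. Instead we treat the nodes in an order given by the steps of the Euclidean algorithm. This order depends on the unknown optimal solution, and the main task is to show that polynomially many guesses are enough.

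### 4.1. Reformulation and Euclidean vectors

Let $k=2$ and $a_1\le a_2$. For $z\in\mathbb R^2$ put
$$\ell_1(z)=a_1z_1,\quad \ell_2(z)=a_2z_2,\quad \ell_0=\ell_1+\ell_2,\quad\|z\|=\max\{|\ell_1(z)|,|\ell_2(z)|\}.$$

Consider one node, with demand $D$ and cost $\beta y+\pi_1x_1+\pi_2x_2$. Replacing $\pi_l$ by $\min\{\pi_l,0\}$ does not change the minimum over $x$. If $\pi_1\le\pi_2\le0$, this minimum is
$$\beta y+(\pi_1-\pi_2)\min\{D,\ell_1(y)\}+\pi_2\min\{D,\ell_0(y)\}.$$
The case $\pi_2\le\pi_1\le 0$ is symmetric.

We make three changes, each of polynomial size.

- Add a node of zero cost for the idle vehicles, so that the fleet constraints become equations.
- Scale the costs to integers and perturb the coefficients of $y$ lexicographically, so that the optimal $y$ is unique.
- Replace each constraint $y_{jl}\ge0$ by a large multiple of $\max\{0,-y_{jl}\}$ in the objective. Moving one unit from a positive entry to a negative entry of the same type is then always an improvement, so the optimum does not change.

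We obtain the problem

$$\min\Big\{F(y)=\sum_{j\in N}f_j(y_j):\ \sum_{j\in N}y_j=b,\ y_j\in\mathbb Z^2\Big\},\qquad f_j=\sum_{i=0}^2\varphi_{ji}\circ\ell_i, \tag{4.1}$$

where each $\varphi_{ji}:\mathbb R\to\mathbb R$ is convex and piecewise linear. It has a unique optimal solution $y^*$, and $0\le y_j^*\le b$. Uniqueness implies:

> **(U)** For every $S\subseteq N$, the family $(y^*_j)_{j\in S}$ is strictly cheaper than every other family of integer vectors indexed by $S$ with the same sum.

Now run the Euclidean algorithm. Put $r_0=a_2$, $r_1=a_1$, $v_0=e_2$, $v_1=e_1$, and
$$q_t=\lfloor r_{t-1}/r_t\rfloor,\qquad r_{t+1}=r_{t-1}-q_tr_t,\qquad v_{t+1}=v_{t-1}-q_tv_t\qquad(t=1,\dots,T),$$
where $r_{T+1}=0$. Let $Q=\max_tq_t$.

We have $\ell_0(v_t)=r_t$, and $v_t,v_{t+1}$ form a basis of $\mathbb Z^2$. The vectors $v_t$ alternate between the quadrants $\{z_1\le0\le z_2\}$ and $\{z_2\le0\le z_1\}$. For $t\ge2$, both entries of $v_t$ are nonzero.

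Put $R_t=\|v_{t+1}\|$ for $1\le t\le T$, and $R_{T+1}=R_T$. Then, for $1\le t\le T$,
$$\max\{a_2,\|v_t\|\}\le R_t,\qquad R_{t+1}\le(Q+1)R_t,\qquad r_{t-1}\le(Q+1)r_t.$$

**Proposition 4.1.** (i) *Let $1\le t\le T$, $i\in\{1,2\}$ and $\lambda\ge1$. At most $(8\lambda+1)^2$ integer points have $\ell_0$ within $\lambda r_t$ of one given number and $\ell_i$ within $\lambda R_t$ of another.*

(ii) $Q\le\kappa(a)$.

**Proof.** For $i=1,2$ we have
$$|\ell_i(z)\ell_0(z')-\ell_0(z)\ell_i(z')|=a_1a_2|\det(z,z')|.$$
Applied to $v_t$ and $v_{t+1}$, which lie in opposite quadrants, this gives $r_t\|v_{t+1}\|\le a_1a_2$ for $0\le t\le T$. So the difference $z$ of two points as in (i) has $|\det(z,v_t)|\le4\lambda$ and $|\det(z,v_{t+1})|\le4\lambda$. Up to sign, these are its coordinates in the basis $v_{t+1},v_t$. This proves (i).

For (ii), take $z=v_t$ with $1\le t\le T$. Then $\langle z_2\rangle\le a_2/r_{t-1}$, so $\langle az\rangle\langle z_2\rangle\le a_2r_t/r_{t-1}\le A/q_t$. □

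### 4.2. Locating the optimal solution

Let $\partial_h^+f(y)$ and $\partial_h^-f(y)$ be the right and left derivatives of $s\mapsto f(y+sh)$ at $0$. For $f=f_j$ they belong to the set $\Theta(h)$ of all sums $\sum_i\alpha_i\ell_i(h)$, where $j\in N$ and each $\alpha_i$ is a slope of $\varphi_{ji}$. This set has polynomial size.

A point $y\in\mathbb R^2$ is *$(h,\theta)$-critical* for node $j$ if
$$\partial_h^+f_j(y-h)\le\theta<\partial_h^-f_j(y+h).$$
Write $h\sqsubseteq z$ if $\ell_i(h)$ lies between $0$ and $\ell_i(z)$ for $i=0,1,2$. This is the conformal order of Graver (1975).

**Proposition 4.2.** *Let $h\in\mathbb Z^2\setminus\{0\}$.*

(i) *There is $\theta\in\Theta(h)$ such that $y_j^*$ is $(h,\theta)$-critical for all nodes $j$ but at most one.*

(ii) *If $y$ and $y'$ are $(h,\theta)$-critical for the same node, then neither $2h\sqsubseteq y'-y$ nor $-2h\sqsubseteq y'-y$.*

**Proof.** (i) For $j\ne j'$, convexity and (U) give
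$$\partial^+_hf_{j'}(y^*_{j'}-h)\le f_{j'}(y^*_{j'})-f_{j'}(y^*_{j'}-h)<f_j(y^*_j+h)-f_j(y^*_j)\le\partial_h^-f_j(y_j^*+h).$$
Choose $j'$ maximizing the leftmost term, and let $\theta$ be that maximum.

(ii) Suppose $2h\sqsubseteq y'-y$. Then $\ell_i(y+h)\le\ell_i(y'-h)$ when $\ell_i(h)>0$, and the reverse inequality holds when $\ell_i(h)<0$. By convexity of each $\varphi_{ji}$,
$$\theta<\partial^-_hf_j(y+h)\le\partial_h^+f_j(y'-h)\le\theta,$$
a contradiction. Exchanging $y$ and $y'$ gives the other case. □

We call $0,1,\dots,T+1$ the *stages*. Let $K=24(Q+1)$, and let $\Gamma$ consist of $0$ and all breakpoints of all the $\varphi_{ji}$. At a stage $1\le t\le T$, node $j$ is

- *tight* if $\ell_0(y_j^*)$ is within $Kr_t$ of $\Gamma$;
- *$i$-pinned*, for $i\in\{1,2\}$, if $\ell_i(y^*_j)$ is within $2KR_t$ of the difference set $\Gamma-\Gamma$.

The stage is *closed* if, for some $i$, every node is tight or $i$-pinned. Otherwise it is *open*. Stages $0$ and $T+1$ are closed by definition. The algorithm does not need to know which stages are closed.

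A *label* consists of sets $E,S\subseteq N$ with $|E|\le4$, points $m_j\in\mathbb Q^2$ for $j\in N$, and a vector $\sigma\in\mathbb Z^2$. It is *correct* at stage $t$ if $\sigma=\sum_{j\in S}y_j^*$ and

$$\|y_j^*-m_j\|\le12R_t\quad(j\in S\setminus E),\qquad|\ell_0(y^*_j-m_j)|\le4r_t\quad(j\notin S\cup E). \tag{4.2}$$

Labels at stage $0$ must have $S=\emptyset$ and $\sigma=0$. Labels at stage $T+1$ must have $S=N$ and $\sigma=b$.

**Proposition 4.3.** *In time polynomial in the encoding length and $Q$, we can compute a list of labels for each stage, such that the list of every closed stage contains a correct label.*

**Proof.** Let $1\le t\le T$. Enumerate one value $\theta_h\in\Theta(h)$ for each $h\in\{e_1,e_2,v_t,v_{t+1}\}$, and enumerate $E$. Let $\mathcal M_j$ be the set of points that are $(h,\theta_h)$-critical for node $j$ for all these $h$. By Proposition 4.2(i), some choice has $y^*_j\in\mathcal M_j$ for all $j\notin E$.

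Let $z$ be the difference of two points of $\mathcal M_j$, with $\ell_0(z)\ge0$. Proposition 4.2(ii) has two consequences.

(a) *We have $\ell_0(z)<4a_2$.* Otherwise $\ell_i(z)\ge2a_2$ for some $i\in\{1,2\}$, and $2e_i\sqsubseteq z$.

(b) *Either $\ell_0(z)<2r_t$ or $\|z\|<6R_t$. For $t=T$ the second alternative always holds.* Suppose $\|z\|\ge6R_t$. By (a), $\ell_1(z)$ and $\ell_2(z)$ have opposite signs and exceed $2R_t$ in absolute value. One $v\in\{v_t,v_{t+1}\}$ lies in the quadrant of $z$, and $\ell_0(z)\ge2r_t$ would give $2v\sqsubseteq z$. If $t=T$, then $2v\sqsubseteq z$ for one $v\in\{\pm v_{T+1}\}$, because $r_{T+1}=0$.

Choose any $m_j\in\mathcal M_j$, or $m_j=0$ if $\mathcal M_j$ is empty. Put a node $j\notin E$ in $S$ exactly when some $m'\in\mathcal M_j$ has $|\ell_0(m'-m_j)|>4r_t$. In that case (b) gives $\|m'-m_j\|<6R_t$. Every point of $\mathcal M_j$ differs in $\ell_0$ by more than $2r_t$ from $m_j$ or from $m'$, and so is within $12R_t$ of $m_j$. Thus (4.2) holds for the right choice of the $\theta_h$ and $E$. These computations take polynomial time, because $\mathcal M_j$ is a union of faces of the arrangement of the lines $\ell_i(y\pm h)=\gamma$, $\gamma\in\Gamma$.

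It remains to treat $E$ and $\sigma$. Enumerate $i\in\{1,2\}$. For each $j\in E$, enumerate whether $j\in S$, and a reference number in $\Gamma-\Gamma$, which contains $\Gamma$. If the stage is closed, one choice leaves the tight nodes of $E$ outside $S$ and puts the others, which are $i$-pinned, in $S$. With the right reference numbers, $\ell_i(y_j^*)$ is then known within $2KR_t$ for all $j\in S$, and $\ell_0(y_j^*)$ is known within $Kr_t$ for all $j\notin S$. Hence
$$\ell_i(\sigma)=\sum_{j\in S}\ell_i(y_j^*)\qquad\text{and}\qquad\ell_0(\sigma)=\ell_0(b)-\sum_{j\notin S}\ell_0(y^*_j)$$
are known within $2nKR_t$ and $nKr_t$. By Proposition 4.1(i) there are polynomially many candidates for $\sigma$, and we list them all.

For stage $0$, use the sets $E$ and points $m_j$ of stage $1$, with $S=\emptyset$, and apply (a). For stage $T+1$, use those of stage $T$, with $S=N$, and apply (b). □

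At an open stage this argument does not locate $\sigma$. Next we show that a single price vector then takes its place.

**Proposition 4.4.** *Let $t'\ge t+2$, and suppose that stages $t+1,\dots,t'-1$ are all open. There are $J\subseteq N$ with $|J|\le2$ and $\mu\in\Theta(e_1)\times\Theta(e_2)$ such that*
$$f_j(y_j^*+z)-\mu z>f_j(y^*_j)$$
*for all $j\notin J$ and all nonzero integer $z$ with $|\ell_0(z)|\le8r_t$ and $\|z\|\le24R_{t'}$.*

**Proof.** Let $d_{ji}$ be the distance from $\ell_i(y_j^*)$ to $\Gamma$. Consider an open stage $s$. For each $i\in\{1,2\}$, some node $j$ is neither tight nor $i$-pinned. Since $\ell_i=\ell_0-\ell_{3-i}$, this node has
$$d_{j0}>Kr_s,\qquad d_{ji}>KR_s,\qquad\max\{d_{j0},d_{j,3-i}\}>KR_s.$$
So there is a pair of nodes $(j_1,j_2)$ of one of two kinds:

- $j_1=j_2=j$, with $d_{j0}>Kr_s$ and $d_{j1},d_{j2}>KR_s$;
- $j_1\ne j_2$, with $d_{j_i0},\,d_{j_ii}>KR_s$ for $i=1,2$.

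Let $P_s(z)$ be the change that adds $z_1e_1$ to node $j_1$ and $z_2e_2$ to node $j_2$. For $z$ in the range below no breakpoint is crossed, so

$$F(y^*+P_s(z))=F(y^*)+\mu^sz\qquad\text{if }|\ell_0(z)|\le Kr_s,\ \|z\|\le KR_s. \tag{4.3}$$

Here $\mu^s_i\in\Theta(e_i)$ is the derivative of $f_{j_i}$ along $e_i$ at $y^*_{j_i}$.

Suppose that $s$ and $s+1$ are both open, and let $v=\pm v_{s+1}$. Then $\pm2v$ is in the range of (4.3) at both stages. The point $y^*+P_s(v)-P_{s+1}(v)$ is feasible for (4.1), and it is the midpoint of $y^*+P_s(2v)$ and $y^*+P_{s+1}(-2v)$. By convexity its cost is at most $F(y^*)+(\mu^s-\mu^{s+1})v$. For one of the two signs of $v$, this is at most $F(y^*)$. Uniqueness gives $P_s(v)=P_{s+1}(v)$. As both entries of $v$ are nonzero, the two stages have the same pair.

Thus one pair, with one map $P$ and one vector $\mu$, serves all stages $t+1,\dots,t'-1$. Combining its distance bounds at the first and last of these stages shows that $F(y^*+P(z))=F(y^*)+\mu z$ whenever $|\ell_0(z)|\le Kr_{t+1}$ and $\|z\|\le KR_{t'-1}$. By the choice of $K$, this covers the range in the statement.

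Let $J=\{j_1,j_2\}$. Adding $z$ to a node $j\notin J$ and applying $P(-z)$ gives a feasible solution different from $y^*$. Its cost is strictly larger, which is the required inequality. □

### 4.3. The algorithm

The sets $S$ of successive correct labels need not be nested. For this reason the algorithm stores partial solutions, and not only their values, so that nodes can be removed again.

**Theorem 4.5.** *For $k=2$, the cost problem can be solved in time polynomial in the encoding length and $Q$. The algorithm is polynomial for almost all capacities.*

**Proof.** Each label stores at most one family $(y_j)_{j\in S}$ of integer vectors with sum $\sigma$. All vectors considered are restricted to $0\le y_j\le b$. Labels of stage $0$ store the empty family.

Process the stages $t'=1,\dots,T+1$ in order. For a label $(E',S',m',\sigma')$ of stage $t'$, try every label $(E,S,m,\sigma)$ of every stage $t<t'$ that stores a family. Also try every $J\subseteq N$ with $|J|\le2$ and every $\mu\in\Theta(e_1)\times\Theta(e_2)$. Put
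$$G=S'\cap(E\cup E'\cup J),\qquad U=S'\setminus(S\cup G),$$
and build candidates as follows.

1. On $(S'\cap S)\setminus G$, copy the stored vectors.
2. For $j\in U$, let $C_j$ be the set of integer points $y$ with $|\ell_0(y-m_j)|\le4r_t$ and $\|y-m'_j\|\le12R_{t'}$. Abandon the trial if some $C_j$ is empty. If $t'\ge t+2$, replace $C_j$ by one minimizer of $f_j(y)-\mu y$ over $C_j$.
3. For each attainable value of $\sum_{j\in U}y_j$ with $y_j\in C_j$, find a cheapest selection.
4. Complete each selection, if possible, by cheapest vectors on $G$ that bring the total to $\sigma'$.

The label stores the cheapest candidate found.

*Running time.* The minimizations in Steps 2 and 4 have at most 20 integer variables, since $|G|\le10$. Step 3 is trivial if $t'\ge t+2$. If $t'=t+1$, each $C_j$ lies in a region of the kind in Proposition 4.1(i), at stage $\max\{t,1\}$ and with $\lambda=12(Q+1)$. Each partial sum lies in such a region with $\lambda=12n(Q+1)$. So dynamic programming over the nodes of $U$ performs Step 3 in the required time.

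*Correctness.* We show by induction that every correct label in the list of a closed stage stores the restriction of $y^*$ to its set $S$. This holds at stage $0$. Let $t'>0$ be closed, take a correct label there, and let $t$ be the preceding closed stage. Consider the trial that uses a correct label of stage $t$, which exists by Proposition 4.3. If $t'\ge t+2$, take $J$ and $\mu$ from Proposition 4.4.

Step 1 copies entries of $y^*$. By (4.2), $y_j^*\in C_j$ for $j\in U$. If $t'\ge t+2$, Proposition 4.4 shows that $y_j^*$ is the unique minimizer in Step 2. By (U), Step 3 finds $(y_j^*)_{j\in U}$ for its sum, and Step 4 then finds $(y^*_j)_{j\in G}$. So $(y^*_j)_{j\in S'}$ is a candidate, and by (U) it is the one stored.

Hence the cheapest family stored at stage $T+1$ is $y^*$. The second statement follows from Propositions 4.1(ii) and 2.1. □

By the polynomial equivalence of optimization and separation for rational polytopes (Grötschel, Lovász, & Schrijver, 1988), we obtain the following.

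**Corollary 4.6.** *For $k=2$, the separation problem for $\operatorname{conv}(\mathcal F)$ can be solved in time polynomial in the encoding length and $Q$.*

**Example 4.7.** For the capacities $(21,76)$ in Example 2.6 of Agra and Constantino (2016), the quotients are $3,1,1,1,1,1,2$, so $Q=3$. The vectors $v_2,\dots,v_6$ are
$$(-3,1),\quad(4,-1),\quad(-7,2),\quad(11,-3),\quad(-18,5).$$
They are the directions of the five nontrivial edges of the knapsack polygon in that example. Thus the vectors that generate the Euclidean inequalities of one node also govern the exchanges of vehicles between nodes.

## 5. Capacities for which the cost problem is hard

First we show that a large quotient is a source of hardness wherever it occurs in the Euclidean algorithm.

**Proposition 5.1.** *Let $(a_1,a_2)$ have largest quotient $Q$. Let $s_1,\dots,s_n\in\{1,\dots,Q\}$ and integers $\nu,B$ be given. Deciding whether some $\nu$ of the numbers $s_j$ have sum $B$ reduces in polynomial time to the cost problem with capacities $(a_1,a_2)$.*

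**Proof.** Let $q_t=Q$ and $h_j=v_{t-1}-s_jv_t$. Then $ah_j\ge0$, and the entries of $h_j$ are nonzero and of opposite signs. Let $h_j^+$ and $h_j^-$ be its positive and negative parts. Put
$$D_j=ah_j^-,\qquad\gamma_j(y)=y_1/|h_{j1}|+y_2/|h_{j2}|.$$

We claim that $h_j^+$ and $h_j^-$ are the only $y\in\mathbb Z^2_+$ with $ay\ge D_j$ and $\gamma_j(y)\le1$. Such a $y$ lies in the triangle with vertices $0,h_j^+,h_j^-$. Hence $y-h_j^-$ and $h_j^+-y$ both lie in the quadrant of $h_j$, and both have $\ell_0\ge0$. Their sum is $h_j$, so one of them equals $\alpha v_{t-1}-\alpha' v_t$ with an integer $\alpha\le0$. Then $\ell_0\geq 0$ forces $\alpha'\le0$. This vector therefore also lies in the opposite quadrant, and so it is zero. The claim follows.

Take $b=\sum_jh_j^-+\nu v_{t-1}-Bv_t$. Choosing $h_j^+$ for $j\in J$ and $h_j^-$ otherwise gives the total $b$ exactly when $|J|=\nu$ and $\sum_{j\in J}s_j=B$. In particular, the answer is negative unless $b\ge0$. Minimize
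$$\sum_j\big[2(D_j-x_{j1}-x_{j2})+\gamma_j(y_j)\big]+\sum_{l}\Big(b_l-\sum_jy_{jl}\Big).$$
Each bracket is at least 1, and it can equal 1 exactly when $y_j\in\{h_j^+,h_j^-\}$. The last sum is nonnegative. So the minimum is $n$ exactly when the answer is positive. □

Next we show that with a third capacity no large quotient is needed.

**Proposition 5.2.** *Let $k\ge3$. For every $a$, the subset sum problem with positive integers $s_j<A/\kappa(a)$ and target $B\geq0$ reduces in polynomial time to the cost problem with capacities $a$.*

**Proof.** Number the types so that $a_1\le a_3$, and let $g=\gcd(a_1,a_2)$. Inequality (2.1) for $z=(a_2e_1-a_1e_2)/g$ and $p=1$ gives $a_1/g\ge A/\kappa(a)>s_j$. Take $D_j=a_2s_j$ and $b=(\sum_jD_j,\,B,\,n,\,0,\dots,0)$. Minimize $\sum_j\psi_j+(B-\sum_jy_{j2})$, where
$$\psi_j=2\Big(D_j-\sum_lx_{jl}\Big)+2\sum_{l=1}^2(a_ly_{jl}-x_{jl})+\frac{y_{j2}}{s_j}+y_{j3}.$$

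If $y_{j3}\ge1$, then $\psi_j\ge1$, and equality forces $y_{j2}=0$. Equality is attained with $\lfloor D_j/a_1\rfloor$ full vehicles of type 1 and one vehicle of type 3 for the remainder.

If $y_{j3}=0$, then $\psi_j\ge2$ unless $a_1y_{j1}=a_2(s_j-y_{j2})$. This equation makes $s_j-y_{j2}$ a multiple of $a_1/g$ in $[0,s_j]$, so $y_{j2}=s_j$. Then $\psi_j\geq1$, with equality when the vehicles are full.

So the minimum is $n$ exactly when some of the $s_j$ have sum $B$. □

**Theorem 5.3.** *Let $k\ge3$. If the cost problem has an algorithm that is polynomial for almost all capacities, then NP = RP.*

**Proof.** Take a subset sum instance. Choose a power of two $H$, of polynomial encoding length, with $H>200(6+4\ln H)^k\max_js_j$. Draw $a$ uniformly from $\{1,\dots,H\}^k$. Each of the following events has probability at least $0.9$:

- $A\ge H/10$;
- $\kappa(a)\le20(6+4\ln H)^k$, by Proposition 2.1;
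- the algorithm meets its time bound for $\varepsilon=0.1$ on all instances with capacities $a$.

With probability at least $0.7$ all three occur, and then $A/\kappa(a)>\max_js_j$. Run the algorithm, up to its time bound, on the instance built in Proposition 5.2. Accept only if the output exhibits a subset with sum $B$. This places subset sum in RP. □

## 6. Conclusions

For a fixed number of capacities, the hardness of maximizing flow with a shared fleet comes only from capacity vectors that satisfy, exactly or nearly, an unusually small integer relation. Such vectors are rare, and they can be detected in polynomial time by estimating $\kappa(a)$. For arbitrary linear costs, the boundary for almost all capacities lies between two and three. With two, the running time is governed by the same Euclidean algorithm that yields the facets of a single node.

The polynomials in our bounds have high degree, and we make no claim about practical performance. We leave open whether Theorem 3.4 extends to nodes given with binary multiplicities. We also leave open whether, for $k=2$, $\operatorname{conv}(\mathcal F)$ has an extended formulation of size polynomial in the encoding length and $Q$.

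## References

Agra, A., & Constantino, M. (2006). Description of 2-integer continuous knapsack polyhedra. *Discrete Optimization, 3*, 95–110.

Agra, A., & Constantino, M. F. (2016). Lifted Euclidean inequalities for the integer single node flow set with upper bounds. *European Journal of Operational Research, 251*, 53–63.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing, 35*, 855–881.

Cassels, J. W. S. (1959). *An introduction to the geometry of numbers*. Springer.

Cslovjecsek, J., Koutecký, M., Lassota, A., Pilipczuk, M., & Polak, A. (2024). Parameterized algorithms for block-structured integer programs with large entries. In *Proceedings of SODA 2024*. arXiv:2311.01890.

Goemans, M. X., & Rothvoss, T. (2020). Polynomiality for bin packing with a constant number of item types. *Journal of the ACM, 67*(6).

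Graver, J. E. (1975). On the foundations of linear and integer linear programming I. *Mathematical Programming, 9*, 207–226.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Hirschberg, D. S., & Wong, C. K. (1976). A polynomial-time algorithm for the knapsack problem with two variables. *Journal of the ACM, 23*, 147–154.

Jansen, K., Ohnesorge, F., & Schumacher, B. (2026). Canonical truncation for mixed-integer and combinatorial n-fold optimization. arXiv:2611.16820.

Koana, T., & Kumabe, S. (2026). High-multiplicity bin packing is FPT. arXiv:2609.16923.

Koutecký, M., & Zink, J. (2020). Complexity of scheduling few types of jobs on related and unrelated machines. In *Proceedings of ISAAC 2020*. arXiv:2009.11840.

Lenstra, H. W., Jr. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research, 8*, 538–548.

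McCormick, S. T., Smallwood, S. R., & Spieksma, F. C. R. (2001). A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research, 26*, 31–49.

Niederreiter, H. (1992). *Random number generation and quasi-Monte Carlo methods*. SIAM.

Padberg, M. W., Van Roy, T. J., & Wolsey, L. A. (1985). Valid linear inequalities for fixed charge problems. *Operations Research, 33*, 842–861.
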